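# Optimal Approximation Ratios for Capacitated Clustering in Fixed Dimension, with Arbitrarily Small Overload

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best polynomial-time approximation ratio for the $L$-capacitated $k$-center problem in fixed dimension, when at most $k$ clusters may be used but the capacity may be exceeded by a small factor. For all fixed $d$ and $\eta>0$, we compute at most $k$ clusters, each with at most $\lceil(1+\eta)L\rceil$ points, whose radius is at most twice the optimum for capacity $L$. This holds in $\mathbb{R}^d$ under the $L_2$ and $L_\infty$ metrics, and for the discrete problem in any metric of doubling dimension $d$. With the same overload we obtain ratio $2+\epsilon$ for the other $L_p$-metrics and for pairwise clustering, and ratio $3+\epsilon$ for the $k$-supplier problem with arbitrary soft capacities. Unless $\mathrm{P}=\mathrm{NP}$, for $\eta\le 1/9$ the ratios 2 (unrestricted centers), 2 (pairwise) and 3 (supplier) cannot be improved in the plane under any $L_p$-metric, including the Euclidean one.

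## 1 Introduction

When clusters stand for servers, warehouses or telescope exposures, each of them can handle only a limited number of points. Without such a limit, a greedy algorithm finds $k$ clusters whose radius is at most twice the optimum [14]. With the limit, the known polynomial-time algorithms lose considerably more in the radius, the load or the number of clusters, even in the plane. We show that in fixed dimension the ratio 2 can be recovered with no extra clusters and an arbitrarily small overload, and that this ratio is best possible.

**Problem statement and our model.** Let $S$ be a set of $n$ points in a metric space with distance $\rho$, and let $B(x,r)$ denote the closed ball of radius $r$ around $x$. We say that the space has *dimension $d$* if, for $0<s\le r$, a ball of radius $r$ contains at most $(4r/s)^d$ points at pairwise distances greater than $s$. This holds for every norm on $\mathbb{R}^d$ and for every metric of doubling dimension $d$. We regard $d\ge1$ as a fixed integer, and $p\ge 1$ as a fixed rational number or $\infty$.

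Each of the following problems asks for a partition of $S$ into at most $k$ clusters.

- In the *$L$-capacitated $k$-center problem*, a cluster has at most $L$ points and a center. We minimize the largest distance from a point to its center. Centers are unrestricted, except in the *discrete* problem, where they must belong to $S$.
- In *$L$-capacitated pairwise clustering*, a cluster has at most $L$ points, and we minimize the largest diameter.
- In the *soft-capacitated $k$-supplier problem*, centers come from a given set $F$ of sites. A cluster centered at $f$ has at most $L_f$ points, and a site may be used for several clusters. The objective is the same as for $k$-center.

We write $\sigma^*$ for the optimal value. An *$\alpha$-approximation with overload $\eta$* returns at most $k$ clusters, of value at most $\alpha\sigma^*$, with each capacity $L$ replaced by $\lceil(1+\eta)L\rceil$. The optimum $\sigma^*$ always refers to the original capacities. Throughout, $0<\eta,\epsilon\le1$ are constants.

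**Previous results.** Bar-Ilan et al. [5] obtained ratio 10 for the discrete capacitated $k$-center problem. Khuller and Sussmann [16] lowered it to 6, and to 5 if a point may be the center of several clusters. They also attained ratio 2 by violating the capacity and the number of clusters by factors whose product is 2. With $k$ clusters, this doubles the capacity. For nonuniform capacities, Cygan et al. [9] gave a constant ratio and a lower bound of 3. An et al. [2] reached 9 for $k$-center and 11 for $k$-supplier. These results concern general metrics.

Our starting point is the work of Agarwal and Procopiuc [1] on the geometric problem. They solve it exactly in time $n^{O(k^{1-1/d})}$ for small and for large $L$. For general $L$ in the plane they obtain radius $(1+\epsilon)\sigma^*$ with overload $\eta$, using $2k/(1+\eta)$ clusters and time exponential in $\sqrt k$. Later algorithms with a small ratio take time exponential in $k$ [11, 15] or use additional clusters [4, 13]. See [7, 8] for capacitated $k$-median and $k$-means in low dimension. For polynomial time, $k$ clusters and small overload, the best published ratio we know of is still 5.

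In the Euclidean plane, the lower bounds we know of are inherited from the uncapacitated problems. They are about 1.822 for $k$-center, about 1.969 for pairwise clustering, and $\sqrt7$ for $k$-supplier [10, 17]. The uncapacitated Euclidean $k$-supplier problem has a $(1+\sqrt3)$-approximation [19].

**Our results.** All upper bounds in the table are for fixed dimension and any fixed overload $\eta>0$. The lower bounds hold in the plane, under every $L_p$-metric, for every $\eta\le1/9$.

| Problem | Ratio in polynomial time | NP-hard ratio |
|---|---|---|
| $L$-capacitated $k$-center | $2$ for $L_2$ and $L_\infty$; $2+\epsilon$ for other $L_p$ | $2-\epsilon$ |
| $L$-capacitated pairwise clustering | $2+\epsilon$ | $2-\epsilon$ |
| Soft-capacitated $k$-supplier | $3+\epsilon$ | $3-\epsilon$ |

We also obtain ratio 2 for the discrete problem. When $L$ is constant, an overload of one point per cluster suffices. Since $1+\sqrt3<3$, the last row shows that capacities make a Euclidean clustering problem strictly harder to approximate, unless $\mathrm P=\mathrm{NP}$.

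The upper bounds follow from one theorem on set systems, proved in Section 2 and applied in Section 3. Local search first finds a clustering of the optimal radius, possibly with too many clusters. In the analysis we match its clusters to intersecting optimal clusters. A common point of a matched pair can serve both of them at twice the radius. This lets us pass gradually from one clustering to the other without paying for a boundary between them, and so remove a cluster by a change of bounded size. Local optimality then implies that there are at least as many disjoint changes as surplus clusters.

The local search and its analysis follow Mustafa and Ray [18] and Chan and Har-Peled [6], with ball growing [3] in place of separators. That method alone gives $(1+\epsilon)k$ clusters, and the gradual passage is what brings the count down to $k$. The lower bounds in Section 4 use chains of points as in [10, 17], with multiplicities chosen so that the capacity protects the junctions.

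We do not settle the problem without overload. Our lower bounds apply to it, but our algorithms need $\eta>0$.

## 2 The Approximation Algorithm

We first describe the structure that the three problems share once the optimal value has been guessed and the metric rescaled.

**Definition 2.1** A *system of growth $(a,d)$*, for positive integers $a$ and $d$, consists of a finite metric space $(S,\rho)$, a list $\mathcal U$ of subsets of $S$, and a partition of $S$ into *cells*. Each $U\in\mathcal U$ has diameter at most 1 and an integer capacity $L_U\ge1$. We require:

(i) each cell $Q$ lies in a set $U_Q\in\mathcal U$ whose capacity is at least that of every set of $\mathcal U$ meeting $Q$;

(ii) for $x\in S$ and $r\ge1$, the ball $B(x,r)$ meets at most $ar^d$ cells.

**Definition 2.2** A nonempty set $C\subseteq S$ is a *basic cluster* if $C\subseteq U$ and $|C|\le L_U$ for some $U\in\mathcal U$. It is a *fused cluster* if there are $U,U'\in\mathcal U$, possibly equal, such that

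$$C\subseteq U\cup U',\qquad C\cap U\cap U'\ne\emptyset,\qquad |C|\le\lceil(1+\eta)\max(L_U,L_{U'})\rceil .$$

For $Y\subseteq S$, let $\kappa(Y)$ be the least number of basic clusters that partition $Y$.

A nonempty subset of a basic cluster is basic, and a basic cluster is fused. Our goal is to partition $S$ into at most $\kappa(S)$ fused clusters. All constants introduced below depend only on $a$, $d$ and $\eta$.

### 2.1 Removing Dense Regions

Give each point of a cell $Q$ the weight $1/L_{U_Q}$, and let $w(Y)$ be the total weight of $Y$. By condition (i), a basic cluster has weight at most 1.

Suppose that $Y$ meets $q$ cells. By cutting its part in each cell into groups of the largest permitted cardinality, we can partition $Y$ into at most

$$w(Y)+q\ \text{ basic clusters,}\qquad\text{or}\qquad \frac{w(Y)}{1+\eta}+q\ \text{ fused clusters.}\tag{1}$$

Choose an integer $r_0\ge2$ with $(1+\eta/3)^{r_0-1}>ar_0^d$, and put $T=3ar_0^d/\eta$. Call $X\subseteq S$ *sparse* if $w(X\cap Q)\le T$ for every cell $Q$.

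**Lemma 2.3** *If $X$ is not sparse, we can find in polynomial time a nonempty set $Y\subseteq X$ and a partition of $Y$ into at most $\kappa(X)-\kappa(X\setminus Y)$ fused clusters.*

**Proof:** Let $Q$ maximize $w(X\cap Q)$, and call the maximum $w_0$, so that $w_0>T$. Pick $x\in X\cap Q$ and put $X_r=X\cap B(x,r)$. Then $w(X_1)\ge w_0$ and $w(X_{r_0})\le ar_0^dw_0$. By the choice of $r_0$, some integer $r$ with $1\le r<r_0$ satisfies

$$w(X_{r+1})\le(1+\eta/3)\,w(X_r).$$

Take $Y=X_{r+1}$. Since $(1+\eta/3)/(1+\eta)\le1-\eta/3$, the number of fused clusters given by (1) is at most

$$(1-\eta/3)\,w(X_r)+\eta T/3\le w(X_r).$$

In a smallest partition of $X$ into basic clusters, at least $w(X_r)$ clusters meet $X_r$. All of them lie inside $Y$. Hence $\kappa(X\setminus Y)\le\kappa(X)-w(X_r)$. □

Applying the lemma at most $n$ times reduces our task to partitioning a sparse set $X$ into at most $\kappa(X)$ fused clusters. We fix such an $X$ for the rest of the section.

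### 2.2 Local Search

Define, in this order,

$$c=\lceil a2^d(T+1)\rceil,\qquad A=ac,\qquad R=2/\eta,\qquad g=\lceil A(R+3)^d\rceil,\qquad \theta=1/g^2.$$

Choose an integer $j_0\ge1$ with $(1+\theta)^{j_0}>A(2j_0)^d$, and let $b=A(2j_0)^d$. Note that $b>c$.

**Definition 2.4** A partition of $X$ into basic clusters is *locally optimal* if there is no subfamily of at most $b$ clusters whose union can be partitioned into fewer basic clusters.

Such a partition can be computed in polynomial time. Start with singletons. For each $j\le b$, try every choice of $j$ current clusters and of $j-1$ sets from $\mathcal U$, with repetitions allowed. A maximum flow decides whether the points of the clusters can be assigned to these sets within their capacities. There are fewer than $n$ improvements.

Let $\mathcal M$ be the resulting partition.

**Lemma 2.5** *For $x\in S$ and $r\ge1$, at most $Ar^d$ clusters of $\mathcal M$ meet $B(x,r)$.*

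**Proof:** It suffices to show that at most $c$ clusters meet any cell $Q$. These clusters lie in $B(y,2)$ for any $y\in Q$. By (1) and sparsity, every subset of $X\cap B(y,2)$ can be partitioned into at most $c$ basic clusters. So $c+1\le b$ clusters meeting $Q$ would contradict local optimality. □

For the analysis, fix a partition $\mathcal O$ of $X$ into $\kappa(X)$ basic clusters. Let $H$ be the bipartite graph with sides $\mathcal M$ and $\mathcal O$ in which intersecting clusters are adjacent. We write $N(\cdot)$ for neighborhoods in $H$.

**Lemma 2.6** *There is a family $\mathcal D\subseteq\mathcal M$ such that*

*(i) for each $M\in\mathcal D$, some matching of $H$ covers $\mathcal O$ and misses $M$;*

*(ii) $|\mathcal M|-|\mathcal O|\le\theta|\mathcal D|$.*

**Proof:** Let $\mathcal A$ be a subfamily of either side of $H$. Its union is partitioned into $|N(\mathcal A)|$ basic clusters by its intersections with the members of $N(\mathcal A)$. The optimality of $\mathcal O$ and the local optimality of $\mathcal M$ therefore give

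$$|N(\mathcal A)|\ge|\mathcal A|\quad\text{if }\mathcal A\subseteq\mathcal O,\ \text{ or if }\mathcal A\subseteq\mathcal M\text{ and }|\mathcal A|\le b.\tag{2}$$

By Hall's theorem there is a matching $\mu:\mathcal O\to\mathcal M$. Let $\mathcal D$ consist of the unmatched clusters of $\mathcal M$ and all clusters of $\mathcal M$ reachable from them by alternating paths. Switching along such a path proves (i). Moreover, $\mu$ maps $N(\mathcal D)$ injectively into the matched members of $\mathcal D$, so

$$|N(\mathcal D)|\le|\mathcal D|-(|\mathcal M|-|\mathcal O|).\tag{3}$$

To bound $|N(\mathcal D)|$ from below, repeat the following step until no cluster of $\mathcal D$ remains. Pick a point $x$ in a remaining cluster, and let $\mathcal A_j$ be the family of remaining clusters that meet $B(x,2j)$. We have $|\mathcal A_0|\ge1$, and $|\mathcal A_{j_0}|\le b<(1+\theta)^{j_0}$ by Lemma 2.5. So some $j<j_0$ satisfies $|\mathcal A_{j+1}|\le(1+\theta)|\mathcal A_j|$. Record $\mathcal A_j$ and delete $\mathcal A_{j+1}$.

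A cluster that shares a neighbor with a member of $\mathcal A_j$ meets $B(x,2j+2)$, because all basic clusters have diameter at most 1. Hence the recorded families have disjoint neighborhoods. Each has at most $b$ members, and together they have at least $|\mathcal D|/(1+\theta)$ members. By (2), $|N(\mathcal D)|\ge(1-\theta)|\mathcal D|$. Together with (3), this proves (ii). □

### 2.3 Removing the Surplus

**Definition 2.7** A *saving* is a family $\mathcal G\subseteq\mathcal M$ of at most $g$ clusters whose union can be partitioned into fewer than $|\mathcal G|$ fused clusters.

The next lemma is the main step. An alternating path in Lemma 2.6 may be arbitrarily long, yet the cluster at its end can be removed by a change of bounded size.

**Lemma 2.8** *Let $M_0\in\mathcal D$ and $x\in M_0$. The family $\mathcal G$ of all clusters of $\mathcal M$ that meet $B(x,R+2)$ is a saving.*

**Proof:** Lemma 2.5 gives $|\mathcal G|\le g$. Let $\mu:\mathcal O\to\mathcal M$ be a matching that misses $M_0$. For each $O\in\mathcal O$ choose a point $z_O\in O\cap\mu(O)$. For $y\in X$, let $M(y)\in\mathcal M$ and $O(y)\in\mathcal O$ be the clusters containing $y$, and put

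$$\varphi(y)=\min\Bigl\{1,\ \max\Bigl\{0,\ \frac{R+1-\rho(x,y)}{R}\Bigr\}\Bigr\}.$$

The function $\varphi$ equals 1 on $M_0$, vanishes outside $B(x,R+1)$, and is $(1/R)$-Lipschitz.

Reassign the points fractionally: $y$ sends the amount $\varphi(y)$ to $\mu(O(y))$ and the amount $1-\varphi(y)$ to $M(y)$. This assignment has four properties.

*It changes only $\mathcal G$.* If $\varphi(y)>0$, then both $y$ and $z_{O(y)}$ lie in $B(x,R+2)$. So $M(y)$ and $\mu(O(y))$ belong to $\mathcal G$.

*It empties $M_0$.* An unmatched cluster receives amounts only from its own points. The cluster $M_0$ is unmatched and $\varphi=1$ on it, so it receives nothing.

*Its overload is small.* A matched cluster $M=\mu(O)$ receives amounts only from $M\cup O$. All these points are within distance 1 of $z=z_O$. Its load is therefore

$$\sum_{y\in O}\varphi(y)+\sum_{y\in M}\bigl(1-\varphi(y)\bigr)\le|O|\Bigl(\varphi(z)+\frac1R\Bigr)+|M|\Bigl(1-\varphi(z)+\frac1R\Bigr)\le(1+\eta)\max(|O|,|M|).$$

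*It keeps the common points in place.* Both amounts sent by $z_O$ go to $\mu(O)$.

Give each matched cluster $M=\mu(O)$ of $\mathcal G$ the capacity $\lceil(1+\eta)\max(|O|,|M|)\rceil$, and each unmatched cluster $M$ of $\mathcal G$ the capacity $|M|$. By integrality of flows, the points of $\bigcup\mathcal G$ have an integral assignment within these capacities that uses only pairs carrying a positive amount.

A matched cluster $M=\mu(O)$ becomes a subset of $M\cup O$ that contains $z_O$, and is thus fused. An unmatched cluster becomes a subset of itself, and $M_0$ becomes empty. Discarding the empty clusters leaves fewer than $|\mathcal G|$ fused clusters. □

**The algorithm.** Remove the dense regions by Lemma 2.3 and compute $\mathcal M$. Greedily choose a maximal collection of pairwise disjoint savings. Replace each chosen saving by its smaller partition into fused clusters.

Savings can be found in polynomial time. For each family $\mathcal G$ of at most $g$ clusters, try all lists of fewer than $|\mathcal G|$ triples $(U,U',z)$, with distinct points $z\in U\cap U'\cap\bigcup\mathcal G$. Assign each $z$ to its own triple, and test by a maximum flow whether the other points can be assigned.

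Suppose that $s$ savings are chosen. They contain at most $sg$ clusters, and we mark one point in each. Let $M_0\in\mathcal D$ and $x\in M_0$. By maximality, the saving of Lemma 2.8 shares a cluster with a chosen saving. Hence $x$ is within distance $R+3$ of a marked point. By Lemma 2.5, a ball of this radius meets at most $g$ clusters, so $|\mathcal D|\le sg^2$. Lemma 2.6 now yields

$$s\ge\theta|\mathcal D|\ge|\mathcal M|-\kappa(X).$$

Thus $X$ is partitioned into at most $|\mathcal M|-s\le\kappa(X)$ fused clusters. We have proved the following.

**Theorem 2.9** *Fix $a$, $d$ and $\eta>0$. Given a system of growth $(a,d)$, a partition of $S$ into at most $\kappa(S)$ fused clusters can be computed in time polynomial in the size of the input.*

**Remark 2.10** The exponent of the running time depends on $a$, $d$ and $\eta$, and we have not tried to make it small. The overload is used only in Lemmas 2.3 and 2.8.

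## 3 The Three Clustering Problems

In each case below, the optimal value belongs to a list of polynomially many distances. We run the algorithm for each positive candidate $\sigma$, and keep the best output with at most $k$ clusters. The case $\sigma^*=0$ is trivial. It therefore suffices to treat $\sigma=\sigma^*$, and to build a system in which every optimal cluster is basic, so that $\kappa(S)\le k$.

### 3.1 The Capacitated $k$-Center Problem

Suppose first that centers must come from a given finite set $F\supseteq S$. Rescale so that $\sigma=1/2$. Let $\mathcal U$ consist of the sets $S\cap B(f,1/2)$ for $f\in F$, each with capacity $L$.

Choose a maximal subset of $S$ with pairwise distances greater than $1/2$. Form the cells by assigning every point to a chosen point within distance $1/2$. Condition (i) of Definition 2.1 holds because $S\subseteq F$. A cell meeting $B(x,r)$ has its chosen point in $B(x,r+1/2)$, so condition (ii) holds with $a=12^d$.

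Center each fused cluster $C$ at a point of $C\cap U\cap U'$. Its radius is then at most $1=2\sigma$.

It remains to choose $F$.

- For the discrete problem, take $F=S$.
- Under the $L_2$-metric, a smallest enclosing ball is determined by at most $d+1$ points. Take the centers of the smallest enclosing balls of all such subsets of $S$.
- Under the $L_\infty$-metric, a cluster can be centered at the middle of its bounding box. Take all points whose $i$th coordinate, for each $i$, is the average of the $i$th coordinates of two input points, not necessarily distinct.
- Under any other $L_p$-metric, we have $D/2\le\sigma^*\le D$, where $D$ is the largest diameter of an optimal cluster. For each distance $D$ between two input points, add to $S$ the points of a grid of side $\Theta(\epsilon D/d)$ that lie within distance $2D$ of $S$. For a small enough constant, restricting the centers to this set increases the optimum by a factor of at most $1+\epsilon/2$.

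**Theorem 3.1** *For fixed $d$ and $\eta>0$, the $L$-capacitated $k$-center problem has a polynomial-time 2-approximation with overload $\eta$ in $(\mathbb R^d,L_2)$ and in $(\mathbb R^d,L_\infty)$. So does the discrete problem in every metric of dimension $d$. Under the other $L_p$-metrics the ratio is $2+\epsilon$, for any fixed $\epsilon>0$.*

**Remark 3.2** (i) Both $k$ and $L$ are part of the input. If $L$ is constant, the choice $\eta=1/L$ gives clusters of at most $L+1$ points.

(ii) Every cluster is centered at one of its own points. The output is therefore valid even if the centers must be distinct input points.

### 3.2 Pairwise Clustering

Rescale so that $\sigma=1/(1+\epsilon)$, and let $\delta=\epsilon\sigma/4$. Form cells as above, with $\delta$ in place of $1/2$. They have diameter at most $2\delta$, and condition (ii) holds with $a=O(1/\epsilon)^d$.

Let $\mathcal U$ consist of all nonempty unions of cells that have diameter at most 1, each with capacity $L$. Each cell is such a union, so condition (i) holds. Every member of $\mathcal U$ lies in a unit ball around an input point, so $|\mathcal U|\le n2^a$.

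The cells meeting an optimal cluster have a union of diameter at most $\sigma+4\delta=1$. Hence optimal clusters are basic. A fused cluster has diameter at most $2=2(1+\epsilon)\sigma$. Replacing $\epsilon$ by $\epsilon/2$ gives the next result.

**Theorem 3.3** *For fixed $d$ and $\epsilon,\eta>0$, $L$-capacitated pairwise clustering in a metric of dimension $d$ has a polynomial-time $(2+\epsilon)$-approximation with overload $\eta$.*

### 3.3 Suppliers with Nonuniform Capacities

Discard the sites of capacity zero, and rescale so that $(1+\epsilon)\sigma=1/2$. Scan the sites in order of decreasing capacity, and keep a site if it is farther than $\epsilon\sigma$ from all sites kept so far. Every site is then within $\epsilon\sigma$ of a kept site of at least the same capacity.

For each kept site $f$, put $S\cap B(f,1/2)$ into $\mathcal U$ with capacity $L_f$. Every optimal cluster is basic. Assign each point to a set of largest capacity among those containing it, and let the points assigned to the same set form a cell. (A candidate $\sigma$ for which some point lies in no set is rejected.) Condition (i) holds by construction. The kept sites are $\epsilon\sigma$-separated, so condition (ii) holds with $a=O(1/\epsilon)^d$.

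Center a fused cluster at whichever of its two sites has the larger capacity. This site is within $1/2$ of a point of $U\cap U'$, and hence within $3/2=3(1+\epsilon)\sigma$ of the whole cluster. Replacing $\epsilon$ by $\epsilon/3$, we obtain:

**Theorem 3.4** *For fixed $d$ and $\epsilon,\eta>0$, the soft-capacitated $k$-supplier problem with arbitrary capacities, in a metric of dimension $d$, has a polynomial-time $(3+\epsilon)$-approximation with overload $\eta$.*

## 4 The Lower Bounds

We reduce from vertex cover in planar graphs of maximum degree 3, which is NP-hard [12]. Let $G$ be such a graph, without isolated vertices.

Each edge $e=uv$ is represented by a *wire*, which is a sequence of positions $a_0,\dots,a_{2m_e}$ in the plane, with $m_e\ge3$. We call $a_0$ and $a_1$ the *first* and *second* positions of the wire at $u$. Likewise $a_{2m_e}$ and $a_{2m_e-1}$ are its first and second positions at $v$. The positions $a_1,\dots,a_{2m_e-1}$ are *interior*.

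**Definition 4.1** A set of positions is *narrow* if it is contained in two consecutive positions of a wire, or in the set consisting of all first positions at a vertex and one second position at that vertex.

The proof of the following lemma is in the appendix.

**Lemma 4.2** *Fix an $L_p$-metric and $0<\gamma<1$. In polynomial time we can construct wires for $G$ and a set $F$ of sites such that*

*(i) any two consecutive positions of a wire lie within distance $1+\gamma$ of a common site, and so do all first positions at any one vertex;*

*(ii) a set of positions is narrow if it has diameter at most $4-\gamma$, or if it lies within distance $3-\gamma$ of a site.*

Let $L$ be a positive multiple of 3. To form $S$, place $L/3$ points at each position of even index and $2L/3$ points at each position of odd index. For now we let these points coincide. A cluster is narrow if its set of positions is narrow. Put $m=\sum_e m_e$.

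**Lemma 4.3** *If $G$ has a vertex cover of size $t$, then $S$ has a partition into at most $m+t$ clusters, each having at most $L$ points and lying within distance $1+\gamma$ of a site.*

**Proof:** For each vertex of the cover, form one cluster from the points at its first positions. Number each wire starting from an endpoint in the cover. Group its remaining points according to the $m_e$ pairs $(a_1,a_2),\dots,(a_{2m_e-1},a_{2m_e})$. □

**Lemma 4.4** *If $S$ has a partition into at most $m+t$ narrow clusters, each having fewer than $7L/6$ points, then $G$ has a vertex cover of size at most $t$.*

**Proof:** A narrow cluster meets the interior of at most one wire. If it meets one, it *belongs* to the corresponding edge. Otherwise it lies in the first positions at a single vertex, and it belongs to that vertex.

Consider an edge $e=uv$. Let $s_u$ be the number of clusters of $e$ that meet some first position at $u$. These clusters meet the interior of the wire only in $a_1$. Define $s_v$ in the same way, and let $h$ be the number of other clusters of $e$. The *excess* of $e$ is

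$$j_e=s_u+s_v+h-m_e.$$

Call the end of $e$ at $u$ *active* if $s_u\ge1$. Call it *heavy* if the clusters of $e$ together contain at least $L/2$ points from the first positions at $u$. A heavy end is active.

We claim that $j_e$ is at least the number of heavy ends of $e$, and that $j_e\ge1$ if both ends are active.

The $h$ other clusters cover the $2m_e-3$ positions $a_2,\dots,a_{2m_e-2}$, and each meets at most two interior positions. Hence $h\ge m_e-1$. If $h\ge m_e$, then $j_e\ge s_u+s_v$ and the claim follows.

If $h=m_e-1$, these clusters miss $a_1$ or $a_{2m_e-1}$. By symmetry, suppose they miss $a_1$. Then $s_u\ge1$. If $s_u=1$, a single cluster contains all $2L/3$ points at $a_1$. It then has fewer than $7L/6-2L/3=L/2$ other points, so the end at $u$ is not heavy. Thus $s_u\ge2$ whenever that end is heavy. Since $j_e=(s_u-1)+s_v$, the claim follows again.

Now let $W$ contain

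- every vertex to which a cluster belongs,
- the vertex at every heavy end, and
- one endpoint of every edge that has two active ends and no heavy end.

By the claim, $|W|$ is at most the number of clusters belonging to vertices plus $\sum_e j_e$. This sum is at most $t$.

Let $u\notin W$ have degree $q$, where $1\le q\le3$. The $qL/3$ points at its first positions lie in clusters of the incident edges, and each edge takes fewer than $L/2$ of them. Since $(q-1)L/2\le qL/3$, all $q$ ends at $u$ must be active. So an edge with both endpoints outside $W$ would have two active ends and no heavy end. The definition of $W$ excludes this, and $W$ is a vertex cover. □

Set $k=m+t$, and move each point by at most $\gamma$ to make the points distinct. Suppose that $G$ has a vertex cover of size $t$. By Lemma 4.3, there is a clustering of radius at most $1+2\gamma$ with centers in $F$, and its diameter is at most $2+4\gamma$.

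Take $\gamma$ small in terms of $\epsilon$. A $(2-\epsilon)$-approximation for the radius or for the diameter then returns clusters of diameter at most $4-3\gamma$. A $(3-\epsilon)$-approximation for the supplier problem returns clusters within distance $3-2\gamma$ of their sites. In each case the clusters are narrow, by Lemma 4.2(ii).

Conversely, by Lemma 4.4, any partition into at most $k$ narrow clusters with fewer than $7L/6$ points each shows that $G$ has a vertex cover of size at most $t$. Inspecting the output therefore decides the vertex cover instance. Finally, for $L=9$ and $\eta\le1/9$ we have $\lceil(1+\eta)L\rceil\le10<7L/6$.

**Theorem 4.5** *Fix $d\ge2$, an $L_p$-metric on $\mathbb R^d$, $\epsilon>0$, and $0\le\eta\le1/9$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm with overload $\eta$ achieves*

*(i) ratio $2-\epsilon$ for the $L$-capacitated $k$-center problem with unrestricted centers,*

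*(ii) ratio $2-\epsilon$ for $L$-capacitated pairwise clustering, or*

*(iii) ratio $3-\epsilon$ for the soft-capacitated $k$-supplier problem.*

*This holds even when all capacities equal 9.*

## References

[1] P. K. Agarwal and C. M. Procopiuc, Exact and approximation algorithms for clustering, manuscript, 1997; *Algorithmica*, 33 (2002), 201–226.

[2] H.-C. An, A. Bhaskara, C. Chekuri, S. Gupta, V. Madan, and O. Svensson, Centrality of trees for capacitated $k$-center, *Math. Program.*, 154 (2015), 29–53.

[3] B. Awerbuch, Complexity of network synchronization, *J. ACM*, 32 (1985), 804–823.

[4] S. Bandyapadhyay, S. Bhowmick, T. Inamdar, and K. Varadarajan, Capacitated covering problems in geometric spaces, arXiv:1707.05170, 2017.

[5] J. Bar-Ilan, G. Kortsarz, and D. Peleg, How to allocate network centers, *J. Algorithms*, 15 (1993), 385–415.

[6] T. M. Chan and S. Har-Peled, Approximation algorithms for maximum independent set of pseudo-disks, *Discrete Comput. Geom.*, 48 (2012), 373–392.

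[7] K. Cheng, G. Mo, and H. Ding, Constant-factor approximation for capacitated clustering in low dimension with $(1+\epsilon)k$ centers, arXiv:2610.40625, 2026.

[8] V. Cohen-Addad, Approximation schemes for capacitated clustering in doubling metrics, arXiv:1812.07721, 2018.

[9] M. Cygan, M. Hajiaghayi, and S. Khuller, LP rounding for $k$-centers with non-uniform hard capacities, *Proc. 53rd IEEE Sympos. Found. Comput. Sci.*, 2012; arXiv:1208.3054.

[10] T. Feder and D. H. Greene, Optimal algorithms for approximate clustering, *Proc. 20th ACM Sympos. Theory Comput.*, 1988, pp. 434–444.

[11] A. E. Feldmann and T. A. Vu, Generalized $k$-center: Distinguishing doubling and highway dimension, *Proc. 48th Workshop on Graph-Theoretic Concepts in Computer Science*, 2022.

[12] M. R. Garey and D. S. Johnson, The rectilinear Steiner tree problem is NP-complete, *SIAM J. Appl. Math.*, 32 (1977), 826–834.

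[13] T. Ghasemi and M. Razzazi, A PTAS for the cardinality constrained covering with unit balls, *Theoret. Comput. Sci.*, 527 (2014), 50–60.

[14] T. Gonzalez, Clustering to minimize the maximum intercluster distance, *Theoret. Comput. Sci.*, 38 (1985), 293–306.

[15] D. Goyal and R. Jaiswal, Tight FPT approximation for constrained $k$-center and $k$-supplier, *Theoret. Comput. Sci.*, 940 (2023).

[16] S. Khuller and Y. J. Sussmann, The capacitated $K$-center problem, *SIAM J. Discrete Math.*, 13 (2000), 403–418.

[17] S. G. Mentzer, Approximability of metric clustering problems, manuscript, 1988.

[18] N. H. Mustafa and S. Ray, Improved results on geometric hitting set problems, *Discrete Comput. Geom.*, 44 (2010), 883–895.

[19] V. Nagarajan, B. Schieber, and H. Shachnai, The Euclidean $k$-supplier problem, *Math. Oper. Res.*, 45 (2020), 1–14.

[20] L. G. Valiant, Universality considerations in VLSI circuits, *IEEE Trans. Comput.*, 30 (1981), 135–140.

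## A Appendix: Proof of Lemma 4.2

A planar graph of maximum degree at most 4 has a drawing on a grid of polynomial size, computable in polynomial time, in which the vertices are grid points and the edges are internally disjoint grid paths [20]. Take such a drawing of $G$, and rotate it by $45^\circ$ if $p>2$. Magnify it by a large constant $K$, and replace each bend by a quarter circle of Euclidean radius $K/4$.

All further distances and arc lengths are measured in the $L_p$-metric. Terms $o(1)$ tend to zero as $K\to\infty$, uniformly in $G$. The drawing has three properties.

(a) Two points at arc distance $s$ on one curve are at distance at least $\min(s,10)-o(1)$, and at most $s$.

(b) Points on different curves are at distance at least 10, unless they lie on the initial straight pieces at a common vertex.

(c) If two points lie on different straight pieces at a common vertex, at distances $\alpha\le\beta$ from it, then their distance is at least $\max(\beta,\sqrt2\,\alpha)$.

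Properties (a) and (b) hold because the curvature tends to zero and disjoint parts of the drawing move apart as $K$ grows.

For (c), opposite pieces give distance $\alpha+\beta$, which suffices. Otherwise let $\mathbf u$ and $\mathbf v$ be the unit vectors along the two pieces. Reflections in the coordinate axes and in the diagonals preserve the norm. By convexity, $\|\alpha\mathbf u-\beta\mathbf v\|$ is therefore nondecreasing in $\alpha\ge0$ and in $\beta\ge0$. It is thus at least $\beta$ and at least $\alpha\|\mathbf u-\mathbf v\|$. Finally, $\|\mathbf u-\mathbf v\|$ equals $2^{1/p}$ for $p\le2$ and $2^{1-1/p}$ for $p>2$. Both values are at least $\sqrt2$.

Suppose that the curve of $e$ has length $\ell$. Put

$$m_e=\lceil(\ell-2)/4\rceil,\qquad s_e=\frac{\ell-2}{2m_e}.$$

Then $2-o(1)\le s_e\le2$, and $m_e\ge3$ for large $K$. Place $a_i$ at arc length $1+is_e$, for $0\le i\le2m_e$. Let $F$ consist of the vertices and of the points halfway along the curve between consecutive positions. Part (i) follows from (a).

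For part (ii) we suppress the $o(1)$ terms. Near a vertex, the positions lie at arc lengths $1,3,5,\dots$ and the sites at arc lengths $0,2,4,\dots$. Nonconsecutive positions of one wire are at distance at least 4. By (b) and (c), and because $3\sqrt2>4$, the same holds for positions of different wires, unless one is a first position and the other is a first or second position at the same vertex.

Consider a set of positions of diameter at most $4-\gamma$. If it contains some $a_i$ with $2\le i\le2m_e-2$, then it can contain only one other position, adjacent to $a_i$ on the same wire. Otherwise it consists of first and second positions at a single vertex, with at most one second position. In both cases it is narrow.

Next consider the positions within distance $3-\gamma$ of a site. A site at a vertex reaches only the first positions there. A site on a wire reaches only the two adjacent positions of that wire. By (b) and (c), it can reach a position of another wire only if the site is at arc length 2 from a vertex and that position is a first position at the same vertex. Again the set is narrow.

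Choose $K$ so that all suppressed errors are below $\gamma/2$. Then round the coordinates to rationals, moving each position and site by less than $\gamma/4$. The construction has polynomial size and can be computed to this precision in polynomial time. □
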